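# Tight Sample Complexity of Sample Average Approximation for Parallel Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel multi-objective Bayesian optimization often selects $q$ candidates by maximizing a Monte-Carlo (MC) estimate of $q$-Expected Hypervolume Improvement ($q$EHVI) built from $N$ fixed base samples. Daulton, Balandat and Bakshy (2020) gave an almost sure convergence theorem for this procedure and left its rate open. We determine the rate. With $M\ge2$ objectives, the number of samples needed in the worst case for an $\eta$-optimal batch, with probability $1-e^{-\tau}$, is

$$\frac{q^2+\tau}{\eta^2}+\frac{q^{1+M/2}+\tau^{M/2}}{\eta},$$

up to powers of $\log q$ and constants depending on $M$. The upper bound requires no smoothness or compactness, and it does not depend on the input dimension or the Pareto front. The lower bound applies to the batch that is actually selected. We also show that the optimizer converges at the rate $\exp(-\beta N^{2/M})$ and in general no faster, so the exponential rate known for Lipschitz acquisition functions fails for $M\ge3$. Clipping the samples restores it. The guarantees extend to outcome constraints, noisy observations and sequential greedy selection.

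## 1 Introduction

A laboratory screening battery materials may trade capacity against lifetime and cost while testing dozens of formulations at once. Each round is slow, so the batch must be chosen with care. A standard choice is the batch that maximizes the expected gain in hypervolume under a Gaussian process (GP) model. This expectation is estimated by simulation, and the user must decide how many samples to draw. With too few, the optimizer finds a batch that fits the samples and not the model. We ask how many are enough, and how the answer grows with the batch size and the number of objectives.

### 1.1 Background

**Expected Hypervolume Improvement:** We maximize $M\ge 2$ objectives $\boldsymbol f=(f^{(1)},\dots,f^{(M)})$ over a set $\mathcal X$. Given a reference point $\boldsymbol r$, the hypervolume $\mathrm{HV}(\mathcal Y,\boldsymbol r)$ of a finite set $\mathcal Y\subset\mathbb R^M$ is the volume of $\bigcup_{\boldsymbol y\in\mathcal Y}[\boldsymbol r,\boldsymbol y]$. Its improvement over a finite front $\mathcal P$ is $\mathrm{HVI}(\mathcal Y)=\mathrm{HV}(\mathcal P\cup\mathcal Y,\boldsymbol r)-\mathrm{HV}(\mathcal P,\boldsymbol r)$. For a batch $\boldsymbol x\in\mathcal X^q$, $q$EHVI is the posterior expectation $\alpha(\boldsymbol x)=\mathbb E\,\mathrm{HVI}(\boldsymbol f(\boldsymbol x))$. We write $\alpha^*=\sup\alpha$ and call $\alpha^*-\alpha(\boldsymbol x)$ the *regret* of $\boldsymbol x$.

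**Sample Average Approximation:** Let $\mu(\boldsymbol x)\in\mathbb R^{qM}$ be the posterior mean at the batch and $L(\boldsymbol x)\in\mathbb R^{qM\times qM}$ a root of the posterior covariance, usually the Cholesky factor. Sample average approximation (SAA) draws independent base samples $\epsilon_1,\dots,\epsilon_N\sim\mathcal N(0,I_{qM})$ once and maximizes

$$\hat\alpha_N(\boldsymbol x)=\frac1N\sum_{t=1}^N\mathrm{HVI}\big(\mu(\boldsymbol x)+L(\boldsymbol x)\epsilon_t\big).$$

Daulton et al. [7, Theorem 2] assume that $\mathcal X$ is compact and that the mean and covariance functions are continuously differentiable. Their theorem states that maximizers $\hat{\boldsymbol x}_N$ of $\hat\alpha_N$ satisfy $\alpha(\hat{\boldsymbol x}_N)\to\alpha^*$ and $\mathrm{dist}(\hat{\boldsymbol x}_N,\mathcal X^*)\to0$ almost surely, where $\mathcal X^*=\arg\max\alpha$.

### 1.2 Limitations of current guarantees

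This guarantee has three limitations.

1. It says nothing at finite $N$. Its authors suggest that a rate like the bound $Ke^{-\beta N}$ of Balandat et al. [3] should be obtainable. That bound needs finite exponential moments, which a product of three or more independent Gaussians does not have.
2. Its proof treats $L(\boldsymbol x)$ as Lipschitz, which the hypotheses do not imply. For $f(x)=x\xi$ on $[-1,1]$, with $\xi\sim\mathcal N(0,1)$ and $q=2$, the Cholesky factor has the discontinuous entry $L_{21}=\mathrm{sign}(x_1)\,x_2$.
3. It covers neither outcome constraints nor sequential greedy selection.

### 1.3 Contributions

We prove a finite-sample bound on the error of $\hat\alpha_N$ that is uniform over all batches and assumes only bounded means and variances (Theorem 1). We prove a matching lower bound on the regret of the SAA maximizer (Theorem 2). For each fixed $q$ and $M$ the two bounds agree up to a constant, and their ratio grows only polylogarithmically in $q$. We recover the theorem of [7] under weaker hypotheses and identify the exponent $2/M$ in the convergence rate of the optimizer (Theorem 3). Finally, we give finite-sample guarantees for the constrained, noisy, clipped and sequential greedy variants (Propositions 1–3).

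## 2 Related Work

Balandat et al. [3] introduced SAA for MC acquisition functions. They proved consistency and, under moment conditions, an exponential rate with unspecified constants. Daulton et al. extended the consistency statement to $q$EHVI [7] and to its noisy version $q$NEHVI [8]. Jiang et al. [12] give a statement of the same kind for another multi-objective criterion. Takeno [18] proves a uniform error bound of order $\sqrt{\log N/N}$ for a bounded, Lipschitz, single-point acquisition function. We know of no earlier rate or lower bound for SAA with $q$EHVI.

In stochastic programming, Oliveira and Thompson [17] give non-asymptotic SAA bounds under heavy tails. Nguyen et al. [16] replace continuity by Vapnik–Chervonenkis (VC) conditions and obtain $N^{-1/2}$ rates for a fixed problem. We also use VC theory to avoid continuity. Our concern is the sharp joint dependence on accuracy, confidence and batch size.

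The closest probabilistic results concern products of $p$ linear forms in $n$ Gaussian variables, for which the uniform error has order $\sqrt{n/N}+n^{p/2}/N$. See Al-Ghattas et al. [2] and the earlier work [1, 11]. We borrow from this literature the separate treatment of large and moderate values. Applying such bounds term by term to the inclusion–exclusion formula of [7] would cost a factor exponential in $q$. We instead write hypervolume as an integral of domination indicators, a representation used for EHVI by Feliot et al. [9], among others.

Two further ideas are classical. Stretched-exponential deviations come from one large summand [14], and truncation improves the tails of an empirical mean [13].

## 3 Sample Complexity of $q$-Expected Hypervolume Improvement

In this section we state the upper and lower bounds. Throughout, $c$ and $C$ are positive constants that depend only on $M$ and may change from line to line, and $\ell=\log(eq)$.

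**Definition 1.** A problem has *scale* $\boldsymbol b\in(0,\infty)^M$ if, for all $x\in\mathcal X$ and all $m$, the posterior satisfies $\mathbb Ef^{(m)}(x)-r^{(m)}\le b_m$ and $\mathrm{Var}\,f^{(m)}(x)\le b_m^2$. We measure errors in units of $B=\prod_mb_m$. *Unit scale* means $\boldsymbol b=\boldsymbol 1$ and $\boldsymbol r=\boldsymbol 0$.

Every problem covered by [7, Theorem 2] has a finite scale.

**Definition 2.** For $\tau\ge1$, let $\Psi=\Psi_1+\Psi_2+\Psi_3+\Psi_4$, where

$$\Psi_1=\frac q{\sqrt N},\qquad\Psi_2=\frac{q^{1+M/2}}N,\qquad\Psi_3=\sqrt{\frac\tau N},\qquad\Psi_4=\frac{\tau^{M/2}}N.$$

### 3.1 An Upper Bound without Regularity Conditions

**Theorem 1.** *Consider any set $\mathcal X$, any multi-output GP posterior of scale $\boldsymbol b$, any front $\mathcal P$ and any choice of roots $L(\boldsymbol x)$. Let $\tau\ge1$ and $N\ge q^2+\tau$. With probability at least $1-e^{-\tau}$,*

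$$\sup_{\boldsymbol x\in\mathcal X^q}|\hat\alpha_N(\boldsymbol x)-\alpha(\boldsymbol x)|\le CB\Big(\ell^{M/2+2}(\Psi_1+\Psi_3)+\Psi_2+\Psi_4\Big).\tag{1}$$

*On this event, a batch that maximizes $\hat\alpha_N$ to within $\eta_0$ has regret at most $\eta_0$ plus twice the right-hand side.*

The objectives may be correlated and the covariance may be singular. The input dimension, the lengthscales and the size of the box decomposition do not enter. The proof is in Appendix A.

### 3.2 A Matching Lower Bound

A large estimation error need not lead to a poor decision. The next theorem shows that each of the four terms in (1) can.

**Theorem 2.** *There is $\tau_0=\tau_0(M)$ with the following property. For all $q\ge1$, $\tau\ge\tau_0$ and $N\ge q^2+\tau$, there is a unit-scale problem such that, with probability greater than $e^{-\tau}$, every maximizer of $\hat\alpha_N$ has regret at least*

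$$c\,\ell^{-(2M+4)}\min\{1,\Psi\}.$$

*The problem has independent objectives, uses Cholesky factors, and satisfies the hypotheses of [7, Theorem 2].*

The proof is in Appendix B. It uses the fact that the early points of a batch determine, through the Cholesky factor, how the base samples act on the later points. The optimizer can therefore raise $\hat\alpha_N$ by spending slots on nearly worthless points that rotate the samples in its favor.

Let $N^*$ be the least sample size from which on SAA has regret at most $\eta B$, with probability at least $1-e^{-\tau}$, on every problem. Solving Theorems 1 and 2 for $N$ gives, for $\tau\ge\tau_0$ and $\eta\le c\ell^{-(2M+4)}$,

$$c\,\ell^{-C}\;\le\;N^*\Big/\left(\frac{q^2+\tau}{\eta^2}+\frac{q^{1+M/2}+\tau^{M/2}}\eta\right)\;\le\;C\ell^{C}.$$

### 3.3 Outcome Constraints and Noisy Observations

**Proposition 1.** *(a) Theorem 1 holds for $q$EHVI with $V$ outcome constraints that are jointly Gaussian with the objectives, with $C$ depending on $M$ and $V$. This is true for exact feasibility indicators, and also when both $\alpha$ and $\hat\alpha_N$ use the sigmoid relaxation of [7], uniformly in its temperature.*

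*(b) Theorem 1 holds for $q$NEHVI with $n_0$ previously evaluated points, with $q$ replaced by $q+n_0$.*

## 4 Optimizing $q$-Expected Hypervolume Improvement

The results of this section, and Proposition 1, are proved in Appendix C.

### 4.1 Convergence Rate of the Optimizer

**Theorem 3.** *Let $\mathcal X\subset\mathbb R^d$ be compact, and let the posterior mean and covariance functions be continuous. Let $\hat{\boldsymbol x}_N$ be a measurable choice of batch that maximizes $\hat\alpha_N$ up to a deterministic tolerance tending to zero.*

1. *Almost surely, $\alpha(\hat{\boldsymbol x}_N)\to\alpha^*$ and $\mathrm{dist}(\hat{\boldsymbol x}_N,\mathcal X^*)\to0$.*
2. *For each $\delta>0$ there are $K,\beta>0$ such that, for all $N$,*
$$\mathbb P\big(\mathrm{dist}(\hat{\boldsymbol x}_N,\mathcal X^*)>\delta\big)\le K\exp(-\beta N^{2/M}).$$
3. *Suppose that, for some $u\in\mathbb R^{qM}$, the function $G(\boldsymbol x)=\mathrm{HV}(L(\boldsymbol x)u,\boldsymbol 0)$ satisfies*
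$$\sup\{G(\boldsymbol x):\mathrm{dist}(\boldsymbol x,\mathcal X^*)\le\delta\}<\sup G.$$
*Then the probability in part 2 is at least $\exp(-\beta'N^{2/M})$ for some $\beta'<\infty$ and all large $N$.*

The condition in part 3 is mild. For $q=1$, independent objectives and $u=\boldsymbol 1$, $G$ is the product of the posterior standard deviations. The condition then holds for small $\delta$ unless some maximizer of EHVI also maximizes this product.

For example, let $f^{(m)}(x)=1-x+x\xi_m$ on $[0,1]$, with independent standard normal $\xi_m$, $\boldsymbol r=\boldsymbol 0$ and $\mathcal P=\emptyset$. By convexity, $\alpha(x)\le(1-x+x/\sqrt{2\pi})^M$, so $\mathcal X^*=\{0\}$, whereas $G(x)=x^M$. For $M\ge3$ and $\delta<1$, no bound of the form $Ke^{-\beta N}$ holds for this problem.

### 4.2 Restoring the Exponential Rate by Clipping

Let $\hat\alpha_N^R$ be the estimator obtained by capping every sampled objective vector at $\boldsymbol r+R\boldsymbol b$. In the formula of [7], this amounts to capping the upper vertices of the boxes, so it adds no cost.

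**Proposition 2.** *In the setting of Theorem 1, for each $\eta\in(0,1)$ there is $R\le C\sqrt{\log(eq/\eta)}$ such that, for all $N$,*

$$\mathbb P\Big(\sup_{\boldsymbol x}|\hat\alpha_N^R(\boldsymbol x)-\alpha(\boldsymbol x)|>\eta B\Big)\le\exp\big(2q^2-c\,\eta^2N/\ell^{M+4}\big).$$

The target $\alpha$ is the original, unclipped acquisition function. For $M\ge3$, clipping thus lowers the dependence on the batch size from $q^{1+M/2}$ to at most $q^2$, up to logarithms.

### 4.3 Sequential Greedy Batch Optimization

The greedy method chooses $x_j$ to maximize $\hat\alpha_N(x_1,\dots,x_{j-1},\cdot)$ for $j=1,\dots,q$. We assume that measurable maximizers exist and that $L$ is the Cholesky factor with outcomes ordered by candidate. The classical ratio $1-1/e$ [15, 19] applies to $\alpha$. It does not apply directly to $\hat\alpha_N$, which depends on the order of the batch and so is not a set function. It nevertheless survives in expectation.

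**Proposition 3.** *For a problem of scale $\boldsymbol b$ and $N\ge4q^2+1$, the greedy batch satisfies*

$$\mathbb E\,\alpha(x_1,\dots,x_q)\ge(1-1/e)\,\alpha^*-CB\big(\ell^{M/2+2}\Psi_1+\Psi_2\big).$$

## 5 Discussion

We have answered the rate question of [7] with upper and lower bounds that match in accuracy and confidence, and match in batch size up to logarithms. With three or more objectives, single large samples govern the failure probability, and clipping removes their effect.

Some limitations remain. We have not determined the exact power of $\log q$ or the dependence of the constants on $M$. Theorem 2 is a worst-case statement, and a given smooth, low-dimensional problem may need far fewer samples. We treat independent base samples, whereas implementations often use randomized quasi-MC. Finally, our results concern sampling error only, and not the difficulty of maximizing $\hat\alpha_N$ globally.

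---

# Appendix

## A Derivation of the Upper Bound

Translating and rescaling the objectives reduces the problem to unit scale. Let $n=qM$, let $P=\mathcal N(0,I_n)$, and let $P_N$ be the empirical measure of the base samples. The letter $g$ denotes a standard normal variable.

Let $\mathcal H_q$ be the class of all functions $h(\epsilon)=\mathrm{HVI}(\mu+L\epsilon)$ for which every entry of $\mu\in\mathbb R^n$ is at most $1$ and every row $L_j$ of $L\in\mathbb R^{n\times n}$ has norm at most $1$. We prove (1) for the larger quantity

$$\Delta_q=\sup_{h\in\mathcal H_q}|P_Nh-Ph|.$$

By continuity in $(\mu,L)$ we may restrict to rational parameters, so all classes below are countable.

Each $h$ satisfies $0\le h\le Y^M$, where $Y=1+\max_j|\langle L_j,\epsilon\rangle|$. A union bound over the $n$ Gaussian tails gives

$$\mathbb E\exp\big(Y^2/(C\ell)\big)\le2,\qquad\text{and hence}\qquad Ph^2\le C\ell^M.\tag{2}$$

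### A.1 Standard Inequalities

**(F1)** For a countable class of sets with VC dimension at most $v\ge1$ and probabilities at most $p\le1$,

$$\mathbb E\sup_A|P_NA-PA|\le C\left(\sqrt{\frac{vp\log(e/p)}N}+\frac{v\log(e/p)}N\right).$$

This is [6, Corollary 5.1] combined with Haussler's covering bound for VC classes [4, Chapter 13].

**(F2)** Let $Z=\sup_h|P_Nh-Ph|$ over a countable class with $0\le h\le b$ and $Ph^2\le\sigma^2$. With probability at least $1-e^{-\tau}$,

$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{\tau/N}+b\tau/N\big).$$

This is the Talagrand–Bousquet inequality [4, Chapter 12].

**(F3)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2\tau}$ with probability at most $e^{-\tau}$ [4, Chapter 5].

**(F4)** Suppose two separable Gaussian processes have the same mean function, and the increments of the first have variances no larger than those of the second. Then the expected supremum of the first is no larger than that of the second. This is the Sudakov–Fernique inequality [5].

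### A.2 Proof of Theorem 1

Set

$$w=\frac{q^2+\tau}N\le1,\qquad s=\sqrt{2\log(eq/w)},\qquad R=2(s+1).$$

Let $\Omega\subset[0,\infty)^M$ be the region not dominated by $\mathcal P$. Indexing rows by candidate $i$ and objective $m$, we have

$$h(\epsilon)=\int_\Omega\mathbb 1[\epsilon\in A_z]\,dz,\qquad A_z=\bigcup_{i=1}^q\bigcap_{m=1}^M\big\{\epsilon:\mu_{im}+\langle L_{im},\epsilon\rangle\ge z_m\big\}.$$

Let $h^R$ be the same integral over $\Omega\cap[0,R]^M$. This is the improvement after clipping at $R$. We bound the errors of $h^R$ and of $h-h^R$ separately.

**Step 1: the clipped part.** Fix $z$ with $\|z\|_\infty=\rho\le R$ and let $(\mu,L)$ vary. The sets $A_z$ are a fixed Boolean combination of $n$ halfspaces in $\mathbb R^n$. By Sauer's lemma they induce at most $(ej/(n+1))^{n(n+1)}$ subsets of any $j\ge n+1$ points. Their VC dimension is therefore at most $v=Cq^2\ell$.

Considering only a coordinate with $z_m=\rho$ gives

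$$P(A_z)\le p(\rho):=\min\{1,\,qe^{-(\rho-1)_+^2/2}\}.$$

We have $\log(e/p(\rho))\le R^2$, $\sqrt{p\log(e/p)}\le Cp^{1/4}$ and $\int_0^\infty\rho^{M-1}p(\rho)^{1/4}d\rho\le C\ell^{M/2}$. Move the supremum inside the integral over $z$ and apply (F1). The shell $\|z\|_\infty\in d\rho$ has volume $M\rho^{M-1}d\rho$, so

$$\mathbb E\sup_h|P_Nh^R-Ph^R|\le C\Big(\ell^{M/2}\sqrt{v/N}+R^{M+2}v/N\Big).$$

Now $R^2\le C\ell\log(e/w)$ and $w\log^{M/2+1}(e/w)\le C\sqrt w$. The expectation is thus at most $C\ell^{M/2+2}\sqrt w$. Apply (F2) with $b=R^M$ and, by (2), $\sigma^2=C\ell^M$. With probability at least $1-e^{-\tau-1}$,

$$\sup_h|P_Nh^R-Ph^R|\le C\ell^{M/2+2}\sqrt w.\tag{3}$$

**Step 2: the mean of the remainder.** Let $y$ be the largest entry of $\mu+L\epsilon$. Then $0\le h-h^R\le y^M\mathbb 1[y>R]$. If $y>R$, then $y\le2(y-1-s)$. Hence

$$0\le h(\epsilon)-h^R(\epsilon)\le2^M\max_j\big(\langle L_j,\epsilon\rangle-s\big)_+^M.\tag{4}$$

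Rescaling the rows to unit length can only increase the right-hand side. Since $\mathbb E(g-s)_+^M\le Ce^{-s^2/2}$,

$$P(h-h^R)\le Cne^{-s^2/2}\le Cw.\tag{5}$$

**Step 3: the empirical remainder.** Define

$$Z=\sup_{\|u\|=1}\Big(\sum_t(\langle u,\epsilon_t\rangle-s)_+^2\Big)^{1/2}=\sup_{\|u\|=1}\ \sup_{a\ge0,\ \|a\|\le1}\ \sum_ta_t(\langle u,\epsilon_t\rangle-s).$$

As in the Chevet–Gordon argument [10], compare this process with $\langle u,\gamma\rangle+\sum_ta_t(\gamma'_t-s)$, where $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^N$ are independent standard Gaussian vectors. The means agree, and

$$\|a\otimes u-a'\otimes u'\|^2=\|a-a'\|^2+\langle a,a'\rangle\|u-u'\|^2\le\|a-a'\|^2+\|u-u'\|^2.$$

By (F4) and $Ne^{-s^2/2}\le q+\tau/q$,

$$\mathbb EZ\le\sqrt n+\sqrt{N\,\mathbb E(g-s)_+^2}\le C\sqrt{q+\tau/q}.$$

Next, let

$$W=\sup_{\|u_1\|=\dots=\|u_n\|=1}\Big(\sum_t\max_j(\langle u_j,\epsilon_t\rangle-s)_+^M\Big)^{1/M}.$$

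Because $M\ge2$, the $\ell_M$ norm is at most the Euclidean norm. It follows that $W\le n^{1/M}Z$, and that $W$ is a 1-Lipschitz function of $(\epsilon_1,\dots,\epsilon_N)$. By (F3), with probability at least $1-e^{-\tau-1}$,

$$W^M\le C\big(q(q+\tau/q)^{M/2}+\tau^{M/2}\big)\le C\big(q^{1+M/2}+\tau^{M/2}\big).$$

By (4), $\sup_hP_N(h-h^R)\le2^MW^M/N\le C(\Psi_2+\Psi_4)$. Together with (3), (5) and $\sqrt w\le\Psi_1+\Psi_3$, this proves (1) for $\Delta_q$. The regret statement follows by applying (1) at the selected batch and at any competitor. ∎

Taking $\tau=1$ and using expectations in Steps 1 and 3 also gives

$$\mathbb E\Delta_q\le C\big(\ell^{M/2+2}\Psi_1+\Psi_2\big)\qquad\text{for }N\ge q^2+1.\tag{6}$$

## B Derivation of the Lower Bound

All problems in this appendix have $\boldsymbol r=\boldsymbol 0$, $\mathcal P=\emptyset$, independent objectives and a finite set $\mathcal X$. Identify $\mathcal X$ with a subset of $\mathbb R$. Lagrange interpolation then extends $\boldsymbol f$ to a GP with polynomial mean and covariance functions, so the hypotheses of [7, Theorem 2] hold. Appending objectives that are identically $1$ does not change HVI, so a two-objective problem is also a problem with $M$ objectives.

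The Cholesky factor splits over the objectives. For one objective, apply Gram–Schmidt in $L^2$ to the centered values $F_1,\dots,F_q$ in the slots of the batch, obtaining $E_1,\dots,E_q$. As usual for semidefinite matrices, put $E_l=0$ if $F_l$ lies in the span of its predecessors. Then $L_{il}=\mathbb E[F_iE_l]$. We write $\epsilon_{t,l,m}$ for the coordinate of sample $t$ that belongs to slot $l$ and objective $m$.

### B.1 From Overestimation to Regret

Let $q\ge2$. Define $a$ by $\mathbb P(g>a)=1/(8q)$, and let $\kappa=\mathbb E(g-a)_+$. The normal density $\varphi$ satisfies $\varphi(x)/(2x)\le\mathbb P(g>x)\le\varphi(x)/x$ for $x\ge1$. Hence

$$1\le a\le C\sqrt\ell,\qquad\mathbb P(g>a+1/a)\ge c/q,\qquad\kappa\ge c/(q\sqrt\ell).\tag{7}$$

Let $g_{im}$, for $i\le q$ and $m\le M$, be independent standard normal variables. Given $\Gamma>0$, put $\omega=\min\{1,\Gamma/(8q\kappa)\}$. Our problems have three kinds of points.

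- *Main points* $i\le k_0$ have $\boldsymbol f(i)=(g_{i1}-a',g_{i2},\dots,g_{iM})$. Either $a'=a$, or $k_0=1$ and $a'=0$.
- *Fillers* $k_0<i\le q$ have $\boldsymbol f(i)=(g_{i1}-a,\omega,1,\dots,1)$.
- *Decoys* have mean $-D$ and variance $1$ in every objective. They are correlated with the main points and independent of the fillers.

The number $D$ is chosen last and can be as large as needed. We call the $q$ main points and fillers *useful*. Let $\alpha_0$ be the expected hypervolume of the main points together.

**Lemma 1.** *Let $J>0$ and let $D$ be large enough. Suppose that the base samples satisfy:*

*(a) some batch has $\hat\alpha_N\ge\alpha_0+\Gamma$;*

*(b) every batch with fewer than $J$ decoy slots has $\hat\alpha_N\le\alpha+\Gamma/2$.*

*Then every maximizer of $\hat\alpha_N$ has regret at least $c\,(J/q)\min\{\Gamma,\ell^{-1/2}\}$.*

*Proof.* The box of a filler has expected volume $\omega\kappa$. That of a decoy has expected volume $\nu$, where $\nu\to0$ as $D\to\infty$. By subadditivity, every batch has

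$$\alpha\le\alpha_0+q\omega\kappa+q\nu\le\alpha_0+\Gamma/4.$$

By (a) and (b), every maximizer therefore has $j\ge J$ decoy slots, and it omits at least $j$ useful points.

Fix a useful point. With probability at least $1-1/2-1/8$, all other useful points have a nonpositive first objective, and this event is independent of the fixed point. So the expected volume that it dominates and no other useful point dominates is at least $c\omega\kappa$. These regions are disjoint for different points. Compared with the batch of all useful points, the maximizer thus loses at least $cj\omega\kappa-q\nu\ge cj\omega\kappa/2$. Finally, (7) gives $\omega\kappa\ge(c/q)\min\{\Gamma,\ell^{-1/2}\}$. ∎

### B.2 The Batch Size Terms

In this subsection $q\ge q_0(M)$ is large, $N\ge q^2$, and $o(1)$ refers to $q\to\infty$, uniformly in $N$. Put $k=\lfloor q/2\rfloor$ and $k'=\lfloor k/2\rfloor$. Use $k_0=k$ main points, with $a'=a$.

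Let $\mathcal V$ be a $1/(48k)$-net of the unit sphere of $\mathbb R^k$ that contains the standard basis and has at most $(Ck)^k$ elements. There is one decoy for each $v=(v_1,\dots,v_M)\in\mathcal V^M$, with

$$f^{(m)}(v)=-D+\sum_{i\le k}(v_m)_i\,g_{im}.$$

A *steered batch* consists of $k$ decoys, then the $k$ main points, then a filler if $q$ is odd. Suppose that the vectors $v_m$ of its $k$ decoys are linearly independent. Let $U$ be the orthogonal matrix whose columns are their Gram–Schmidt orthonormalization, and let $u_i$ be its rows. By the description of $L$ above, the centered value of objective $m$ at main point $i$ in sample $t$ is

$$\langle u_i,e_{tm}\rangle,\qquad\text{where }e_{tm}=(\epsilon_{t,l,m})_{l\le k}.\tag{8}$$

**Lemma 2.** *Let $S_1,\dots,S_{k'}$ be independent $\mathcal N(0,I_k)$ vectors. One can choose $k$ linearly independent elements of $\mathcal V$, as a function of these vectors, so that with probability $1-o(1)$ the resulting $U$ has $\langle u_i,S_i\rangle\ge\sqrt k/4$ for all $i\le k'$.*

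*Proof.* Let $Q$ be an orthogonal matrix whose first $k'$ rows $Q_i$ are the Gram–Schmidt orthonormalization of the $S_i$. Then $\langle Q_i,S_i\rangle$ has a chi distribution with $k-i+1\ge k/2$ degrees of freedom. With probability at least $1-Cke^{-ck}$, all $i\le k'$ satisfy $\langle Q_i,S_i\rangle\ge\sqrt k/2$ and $\|S_i\|\le2\sqrt k$.

Round each column $Q^l$ to the net. This gives a matrix $Q+E$ with $\|E\|_F\le\rho:=1/(48\sqrt k)$, which is invertible. Let $\Pi$ be the orthogonal projection onto the span of its first $l-1$ columns. A unit vector in this span equals $(Q+E)y$, with $y$ supported on the first $l-1$ coordinates and $\|y\|\le2$. Its inner product with $Q^l$ is $\langle Q^l,Ey\rangle\le2\rho$. Hence $\|\Pi Q^l\|\le2\rho$ and

$$\|(I-\Pi)(Q^l+E^l)-Q^l\|\le3\rho.$$

Normalizing at most doubles this distance, so $\|U-Q\|_F\le6\rho\sqrt k=1/8$. Therefore $\langle u_i,S_i\rangle\ge\sqrt k/2-2\sqrt k/8$. ∎

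**Lemma 3.** *Let $1/q\le\zeta\le1$. Assume that $M=2$ or $N\le q^M$. With probability $1-o(1)$, every batch with fewer than $\zeta q$ decoy slots satisfies*

$$\hat\alpha_N\le\alpha+C\big(\ell^{(M+1)/2}\sqrt\zeta\,\Psi_1+\ell^2\zeta\,\Psi_2\big).$$

*Proof.* There are at most $(q+1)^q|\mathcal V|^{M\zeta q}\le\exp(C\zeta q^2\ell)$ such batches. Fix one, with integrand $h$. Put $\bar h=h$ if $M=2$, and $\bar h=h\,\mathbb 1[\|\epsilon\|\le2\sqrt n]$ otherwise. In the second case, (F3) shows that no base sample is truncated, except with probability $Ne^{-n/2}=o(1)$.

In both cases $\bar h\le Y^M$ and $\bar h\le Cq^{M/2-1}Y^2$. For $0<\lambda\le c/(\ell q^{M/2-1})$, (2) and Cauchy–Schwarz give $\mathbb E[\bar h^2e^{\lambda\bar h}]\le C\ell^M$. Since $e^x\le1+x+x^2e^x$ for $x\ge0$,

$$\log\mathbb Ee^{\lambda\bar h}\le\lambda\alpha+C\lambda^2\ell^M.$$

Apply Chernoff's bound and optimize over the allowed $\lambda$. For $y>0$, with probability at least $1-e^{-y}$,

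$$P_N\bar h\le\alpha+C\big(\ell^{M/2}\sqrt{y/N}+\ell q^{M/2-1}y/N\big).$$

A union bound with $y=C\zeta q^2\ell$ completes the proof. ∎

**Lemma 4.** *There is a problem on which, with probability at least $1/2$, every maximizer has regret at least $c\ell^{-9/2}\Psi_1$.*

*Proof.* Take two objectives. We build a steered batch that satisfies condition (a) of Lemma 1. In objective 1, its decoys use the standard basis, so main point $i$ has the value $\epsilon_{t,i,1}-a$. For $i\le k'$, let

$$T_i=\{t:\ \epsilon_{t,i,1}>a+1/a\ \text{ and }\ \epsilon_{t,l,1}\le a\text{ for all }l\le k,\ l\ne i\}.$$

These sets are disjoint. By (7), each $|T_i|$ is binomial with mean at least $cN/q\ge cq$. So, with probability $1-o(1)$, all $|T_i|\ge cN/q$.

Condition on the base samples of objective 1. Let $\bar e_i$ be the average of $e_{t2}$ over $T_i$, and let $S_i=|T_i|^{1/2}\bar e_i$. If $T_i$ is empty, let $S_i$ be a fresh standard Gaussian vector. The $S_i$ are independent standard Gaussian vectors, and we choose the second components of the decoys by Lemma 2.

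Let $H_t$ be the hypervolume of the main points in sample $t$. For $t\in T_i$, only main point $i$ contributes, and (8) gives

$$H_t=(\epsilon_{t,i,1}-a)(y_t)_+,\qquad y_t=\langle u_i,e_{t2}\rangle.$$

We couple the $H_t$ with an unbiased sample. Take fresh standard normal variables $\gamma_i$, and for $t\in T_i$ put

$$y_t'=\langle u_i,e_{t2}-\bar e_i\rangle+|T_i|^{-1/2}\gamma_i.$$

Define $H_t'$ by replacing $y_t$ with $y_t'$, and put $H_t'=H_t$ for $t\notin\bigcup_iT_i$.

The matrix $U$ depends only on the $S_i$, and Gaussian residuals are independent of their average. So, given the $S_i$, the $y_t'$ are independent standard normal variables. They are also independent of the vectors $Ue_{t2}$ for $t\notin\bigcup_iT_i$, which are independent standard Gaussian vectors. Thus $(H_t')_t$ has the law that $(H_t)_t$ would have with $U=I$. Unconditionally, the $H_t'$ are therefore independent with mean $\alpha_0$. By (2) and Chebyshev's inequality, their average is at least $\alpha_0-C\ell/\sqrt N$ with probability at least $0.9$.

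With probability $1-o(1)$, the following hold for all $i\le k'$: the conclusion of Lemma 2, the bound $\gamma_i\le\sqrt k/8$, and $y_t'>0$ for at least a quarter of the $t\in T_i$. Then, for $t\in T_i$,

$$y_t-y_t'=|T_i|^{-1/2}\big(\langle u_i,S_i\rangle-\gamma_i\big)\ge|T_i|^{-1/2}\sqrt k/8.$$

Hence $H_t\ge H'_t$ for every $t$, and

$$\sum_t(H_t-H_t')\ge\sum_{i\le k'}\frac{|T_i|}4\cdot\frac1a\cdot\frac{\sqrt k}{8|T_i|^{1/2}}\ge\frac{c\,q\sqrt N}{\sqrt\ell}.$$

For large $q$ this dominates $C\ell\sqrt N$, so (a) holds with $\Gamma=c\Psi_1/\sqrt\ell$. With two objectives, $\Psi_2=\Psi_1^2\le\Psi_1$. Lemma 3 with $\zeta=c\ell^{-4}$ then gives (b) with $J=\zeta q$, and Lemma 1 applies. ∎

**Lemma 5.** *Let $M\ge3$ and $N\le q^M$. There is a problem on which, with probability at least $1/2$, every maximizer has regret at least $c\ell^{-(M+3/2)}\min\{1,\Psi_2\}$.*

*Proof.* For each objective $m$, apply Lemma 2 to $S_i=e_{im}$, $i\le k'$, and form the resulting steered batch. With probability $1-o(1)$, for each $i\le k'$, all objectives of main point $i$ in sample $i$ are at least $\sqrt k/4-a\ge\sqrt k/8$.

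The samples $t>k'$ are independent of the chosen decoys. Their main-point hypervolumes are therefore independent with mean $\alpha_0$. By (2) and Chebyshev's inequality, with probability at least $0.9-o(1)$,

$$N\hat\alpha_N\ge k'(\sqrt k/8)^M+(N-k')\alpha_0-C\ell^{M/2}\sqrt N\ge N\alpha_0+cq^{1+M/2}.$$

The last step uses $\alpha_0\le C\ell^{M/2}$ and $\sqrt N\le q^{M/2}$. So (a) holds with $\Gamma=c\Psi_2$. Since $N\le q^M$, we have $\Psi_1\le\Psi_2$. Lemma 3 with $\zeta=c\ell^{-(M+1)}$ gives (b) with $J=\zeta q$, and Lemma 1 applies. ∎

### B.3 The Confidence Terms

Let $\Lambda=C_0\ell^{M/2+2}$, where $C_0=C_0(M)$ is sufficiently large.

**Lemma 6.** *Let $q\ge1$, $\tau\ge3$ and $N\ge q^2+\tau$. In each of the following cases there is a problem on which, with probability greater than $e^{-\tau}$, every maximizer has the stated regret.*

*(i) If $\Psi_3\ge\Lambda\Psi_1$, the regret is at least $c\ell^{-1/2}\Psi_3$.*

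*(ii) If $\Psi_4\ge\Lambda(\Psi_1+\Psi_2)$, the regret is at least $c\ell^{-1/2}\min\{1,\Psi_4\}$.*

*Proof.* We shift the whole array of base samples by a deterministic vector of squared norm at most $\tau/2$. The likelihood ratio of the shifted law has second moment at most $e^{\tau/2}$. By Cauchy–Schwarz, an event of probability at least $1/2$ after the shift has probability at least $e^{-\tau/2}/4>e^{-\tau}$ before it. It therefore suffices to obtain probability $1/2$ for the shifted samples.

First let $q\ge2$ and $k=q-1$. Use one main point, with $a'=0$, and $k$ decoys $d_1,\dots,d_k$, defined by

$$g_{1m}=k^{-1/2}\sum_{l\le k}\xi_{lm},\qquad f^{(m)}(d_l)=-D-\xi_{lm},$$

where the $\xi_{lm}$ are independent standard normal variables. Let $\boldsymbol x^\circ$ consist of $d_1,\dots,d_k$ followed by the main point.

If $j'$ distinct decoys precede the first occurrence of the main point in a batch, its Cholesky row has $j'$ entries equal to $-k^{-1/2}$, one entry equal to $\sqrt{1-j'/k}$, and zeros elsewhere. The row of a filler is zero or a standard basis vector. Now subtract $\theta/\sqrt k$ from all $q$ coordinates of one objective in one sample. In a batch with $j$ decoy slots, the sampled values of that objective change as follows.

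- The main point rises by at most $\theta\min\{1,j/k\}$, and by exactly $\theta$ in $\boldsymbol x^\circ$.
- No filler rises.
- A decoy moves by at most $2\theta$.

Theorem 1, at confidence parameter $3$, shows that with probability at least $0.95$ the unshifted samples satisfy

$$\Delta_q\le C\ell^{M/2+2}(\Psi_1+\Psi_2).\tag{9}$$

*Case (i).* Take two objectives and $\theta=\Psi_3/2\le1/2$. Shift objective 2 in every sample. The squared norm of the shift is $Nq\theta^2/k\le\tau/2$. For two objectives, (9) and the hypothesis give $\Delta_q\le\theta/100$.

As a function of the unshifted sample, the shifted integrand of any batch again belongs to $\mathcal H_q$. Its sample average is therefore within $\theta/100$ of its mean. For $\boldsymbol x^\circ$, that mean is at least

$$\mathbb Eg_+\cdot\mathbb E(g+\theta)_+\ge\alpha_0+\frac{\theta}{2\sqrt{2\pi}}\ge\alpha_0+\frac\theta6.$$

Raising the second objective of the main point by $y\ge0$ adds at most $y(g_{11})_+$ to the hypervolume. So a batch with $j<k/32$ decoy slots has shifted mean at most $\alpha+\theta/32+\theta/100$, where the last term covers the decoys once $D$ is large. Conditions (a) and (b) follow with $\Gamma=\theta/8$ and $J=k/32$.

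*Case (ii).* Take $\theta=\sqrt{\tau/(4M)}$ and shift every objective in sample 1 only. The squared norm of the shift is $Mq\theta^2/k\le\tau/2$. The hypothesis implies $\tau\ge\Lambda^{2/M}q$. By Markov's inequality, the unshifted sample satisfies $1+\|\epsilon_1\|\le\theta/8$ with probability at least $0.99$. Put $\chi=(\theta/8)^M/N$. The hypothesis and (9) give $\Delta_q\le\chi$.

Before the shift, sample 1 contributes between $0$ and $\chi$ to $\hat\alpha_N$ for every batch. After the shift, it contributes at least $7^M\chi$ for $\boldsymbol x^\circ$. For $D$ large, it contributes at most $2^M\chi$ for a batch with $j<k/8$ decoy slots. Hence

$$\hat\alpha_N(\boldsymbol x^\circ)\ge\alpha_0+(7^M-2)\chi,\qquad\hat\alpha_N\le\alpha+(2^M+1)\chi\quad\text{if }j<k/8.$$

Conditions (a) and (b) follow with $\Gamma=6^M\chi=c\Psi_4$ and $J=k/8$.

In both cases $J\ge cq$, so Lemma 1 gives the claim for $q\ge2$.

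For $q=1$, use the main point and one deterministic point with value $(\alpha_0+\min\{\Gamma/4,1/2\},1,\dots,1)$. This has unit scale because $\alpha_0<1/2$. Shift the same coordinates as above, now by $+\theta$. The computations for $\boldsymbol x^\circ$ show that the main point has $\hat\alpha_N\ge\alpha_0+\Gamma$. It is therefore selected, and its regret is $\min\{\Gamma/4,1/2\}$. ∎

### B.4 Proof of Theorem 2

Suppose $q\ge q_0$. If $N\ge q^M$, which is always the case for $M=2$, then $\Psi_2\le\Psi_1$. Lemmas 4 and 5 therefore give a problem with regret at least

$$c\,\ell^{-p}\min\{1,\Psi_1+\Psi_2\},\qquad p=\max\{9/2,\ M+3/2\}.$$

Each of $\Psi_3$ and $\Psi_4$ is either covered by Lemma 6 or at most $\Lambda(\Psi_1+\Psi_2)$. Choose the problem with the largest of the resulting lower bounds. Since $p+M/2+2\le2M+4$, the theorem follows.

Suppose $q<q_0$. Choose $\tau_0\ge3$ so large that $\sqrt{\tau_0}\ge\Lambda q$ for all such $q$. Then Lemma 6(i) applies, and $\Psi_1+\Psi_2\le C\Psi_3$. Either Lemma 6(ii) also applies, or $\Psi_4\le C\Psi_3$. In both cases one of the problems has regret at least $c\min\{1,\Psi\}$. ∎

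## C Convergence Results and Extensions

### C.1 Proof of Theorem 3

The scale is finite by compactness. The function $\alpha$ does not depend on the choice of root. Computing it with the symmetric square root, which is continuous in $\boldsymbol x$, shows that it is continuous. Hence the regret is bounded below by a positive constant on the compact set $\{\mathrm{dist}(\cdot,\mathcal X^*)\ge\delta\}$.

Apply Theorem 1 with $\tau=\beta N^{2/M}$. Then $\Psi_1,\Psi_2\to0$, $\Psi_3\le\sqrt\beta$ and $\Psi_4=\beta^{M/2}$. For small $\beta$ and large $N$, the regret bound is below that constant. This proves part 2, with $K$ absorbing small $N$. Part 1 follows from the Borel–Cantelli lemma and the continuity of $\alpha$.

For part 3, let $\gamma>0$ be the difference of the two suprema, and let $A=(\alpha^*+2)/\gamma$. For large $N$, the event

$$\|\epsilon_1-(AN)^{1/M}u\|\le1$$

has probability at least $\exp(-\beta''N^{2/M})$ for some $\beta''$. Hypervolume with reference point $\boldsymbol 0$ is continuous and homogeneous of degree $M$. Moreover, $\mu$ and $L$ are bounded, and HVI differs from HV by at most $\mathrm{HV}(\mathcal P,\boldsymbol r)$. On this event, sample 1 therefore contributes $AG(\boldsymbol x)+o(1)$ to $\hat\alpha_N(\boldsymbol x)$, uniformly in $\boldsymbol x$.

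The other samples are independent of $\epsilon_1$. By Theorem 1, with probability at least $1/2$ they contribute between $0$ and $\alpha^*+1$ for every $\boldsymbol x$. When both events occur, $\sup\hat\alpha_N$ exceeds its supremum over $\{\mathrm{dist}(\cdot,\mathcal X^*)\le\delta\}$ by at least $1-o(1)$. Hence $\mathrm{dist}(\hat{\boldsymbol x}_N,\mathcal X^*)>\delta$ for large $N$. ∎

### C.2 Proof of Proposition 1

(a) The base samples now have dimension $n=q(M+V)$. In the definition of $A_z$, intersect the set of candidate $i$ with its $V$ feasibility halfspaces, whose parameters are unrestricted. The VC dimension remains at most $Cq^2\ell$. The sets $A_z$ only shrink, so (2), (4) and the bound $p(\rho)$ still hold, using the objective rows alone.

Rational parameters still suffice. Approximating each constraint mean from above, more slowly than its row, gives pointwise convergence of the indicators. The proof in Appendix A.2 now applies unchanged.

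The sigmoid relaxation is the average of the exact integrand over independent logistic perturbations of the $qV$ constraint means. Its error is thus bounded by the same supremum.

(b) The integrand of $q$NEHVI is the hypervolume of $q+n_0$ jointly sampled points minus that of $n_0$ of them. After rescaling, and padding with points fixed at $\boldsymbol r$, both terms belong to $\mathcal H_{q+n_0}$ with $\mathcal P=\emptyset$. The error is at most $2B\Delta_{q+n_0}$. ∎

### C.3 Proof of Proposition 2

In Appendix A.2, fix $w=c\eta^2/\ell^{M+4}$. This determines $R\le C\sqrt{\log(eq/\eta)}$ independently of $N$. Put $\tau=wN-q^2$. If $\tau<1$, the claimed bound exceeds $1$. Otherwise, (3) and (5) give

$$\sup_h|P_Nh^R-Ph|\le C\ell^{M/2+2}\sqrt w\le\eta$$

with probability at least $1-e^{-\tau}$. ∎

### C.4 Proof of Proposition 3

Work at unit scale. For the analysis, extend each base sample to $2q$ blocks of $M$ coordinates. Then $\Delta_{2q}$ bounds the error of every batch of at most $2q$ points. Fix any batch $\boldsymbol o=(o_1,\dots,o_q)$, and let $\boldsymbol s_j=(x_1,\dots,x_j)$ be the greedy prefix. Since $L$ is triangular, $\boldsymbol s_{j-1}$ depends only on the first $j-1$ blocks of the samples.

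Condition on those blocks. The sampled value of $o_i$ has the same conditional law in the batch $(\boldsymbol s_{j-1},o_i)$ as in the batch $(\boldsymbol s_{j-1},\boldsymbol o)$. Indeed, the first $j-1$ column blocks of its Cholesky rows agree, and so does its total covariance. The sampled values of $\boldsymbol s_{j-1}$ are fixed and identical in both batches.

Within the longer batch, the individual hypervolume gains of the $o_i$ over $\boldsymbol s_{j-1}$ sum to at least their joint gain, in every sample. Together with the greedy choice of $x_j$, this gives

$$\begin{aligned}
q\,\mathbb E\big[\hat\alpha_N(\boldsymbol s_j)-\hat\alpha_N(\boldsymbol s_{j-1})\big]&\ge\sum_{i=1}^q\mathbb E\big[\hat\alpha_N(\boldsymbol s_{j-1},o_i)-\hat\alpha_N(\boldsymbol s_{j-1})\big]\\
&\ge\mathbb E\big[\hat\alpha_N(\boldsymbol s_{j-1},\boldsymbol o)-\hat\alpha_N(\boldsymbol s_{j-1})\big]\\
&\ge\alpha(\boldsymbol o)-\mathbb E\Delta_{2q}-\mathbb E\hat\alpha_N(\boldsymbol s_{j-1}).
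\end{aligned}$$

The last step uses the monotonicity of $\alpha$ under adding points. Solving this recursion as in [15] gives

$$\mathbb E\hat\alpha_N(\boldsymbol s_q)\ge(1-1/e)\,\alpha(\boldsymbol o)-\mathbb E\Delta_{2q}.$$

Hence $\mathbb E\alpha(\boldsymbol s_q)\ge(1-1/e)\,\alpha(\boldsymbol o)-2\,\mathbb E\Delta_{2q}$. Take the supremum over $\boldsymbol o$ and apply (6) with batch size $2q$. ∎
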